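# OPTIMAL DISCRIMINATION WITHOUT BRACKETS

Claude

*Autonomous unpublished manuscript*

*Two samples have densities $f$ and $g$ with respect to an unknown measure $Q$, and the set $\{f\ge g\}$ is known to lie in a class $\mathscr G$. Mammen and Tsybakov (1999) bounded the error of empirical risk minimization in terms of a margin exponent $\alpha$ and a bracketing entropy exponent $\rho$. For $\rho\ge1$ their bound on the measure of the symmetric difference exceeds their minimax lower bound. We construct a rule that attains the lower bound for all $\alpha$ and $\rho$, with no logarithmic factor, and that keeps their rates for the Bayes risk. The bracketing condition is replaced by a strictly weaker condition on the Vapnik–Chervonenkis entropy. The rule uses only the data and $\mathscr G$, so it adapts to $Q$, $\alpha$ and $\rho$. We also prove their conjecture that empirical risk minimization is suboptimal, in the range $\rho>1$.*

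## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples in $\mathbb R^d$ with densities $f$ and $g$ relative to a $\sigma$-finite measure $Q$. None of $f$, $g$, $Q$ is known. We take $m\ge n\ge3$; if $m<n$, read $m$ for $n$ throughout. Fix a set $K$ with $0<Q(K)<\infty$. After rescaling $Q$, $f$ and $g$ we may assume $Q(K)=1$.

The Bayes rule on $K$ is the set $G^*=\{x\in K: f(x)\ge g(x)\}$. An estimate $G\subset K$ is judged by
$$d_\triangle(G,G^*)=Q(G\triangle G^*),\qquad d_{f,g}(G,G^*)=\int_{G\triangle G^*}|f-g|\,dQ .$$
The first distance measures how well the set is recovered. The second is twice the excess Bayes risk.

Mammen and Tsybakov (1999) assume that, for a given class $\mathscr G$ of subsets of $K$,
$$G^*\in\mathscr G,\qquad f,g\le c_1\ \text{ on }K,\tag{1}$$
$$Q\{x\in K:|f-g|(x)\le\eta\}\le c_2\eta^\alpha\qquad\text{for }0<\eta\le\eta_0 .\tag{2}$$
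They also assume that the entropy with bracketing of $(\mathscr G,d_\triangle)$ satisfies $H_B(\delta)=O(\delta^{-\rho})$. Put
$$\delta_n=n^{-\alpha/(2+\alpha+\rho\alpha)},\qquad 
\psi_n=\begin{cases}\delta_n^{(1+\alpha)/\alpha},&\rho<1,\\ n^{-1/2}\log n,&\rho=1,\\ n^{-1/(1+\rho)},&\rho>1.\end{cases}\tag{3}$$
Their Theorem 1 gives the empirical risk minimizer the rate $\psi_n$ in $d_{f,g}$ and the rate $\psi_n^{\alpha/(1+\alpha)}$ in $d_\triangle$. Their lower bound for $d_\triangle$ is $\delta_n$, and the two match only when $\rho<1$. For $\rho\ge1$ they reach $\delta_n$ with a sieve, but only on subclasses where the sieve approximates $G^*$ especially well in $d_{f,g}$.

This leaves two questions.

1. Can the rate $\delta_n$ be attained on the whole model, for every $\rho$, by a rule that needs no more information than empirical risk minimization does?
2. Does such a result require brackets?

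Later work has clarified the case $\rho<1$. See Tsybakov (2004), Massart and Nédélec (2006), Koltchinskii (2006) and Giné and Koltchinskii (2006) for adaptation and for other entropy conditions. Audibert (2004) and Zhivotovskiy (2017) minimize the empirical risk over nets. Their faster rates for large classes use an additional upper bound on the margin. Han (2021) showed that for $\rho>1$ empirical risk minimization has the optimal rate $n^{-1/(1+\rho)}$ under a strong margin condition. There the two distances are equivalent, so the gap above does not arise. Hanneke, Wang and Xu (2026) obtained the exact order of the excess risk for classes of finite VC dimension. To our knowledge, these results do not answer either question for $\rho\ge1$.

We show that the rate $\delta_n$ is attainable and that brackets are not needed. Suppose a candidate $G$ is wrong on $D=G\triangle G^*$. Then the labels in $D$ contradict $G$ on average, under any nonnegative weights. Empirical risk minimization gives weight one to all of $D$, and so pays for the fine structure of its boundary. If small brackets were available, one could discard the uncertain parts of $D$ and test on the rest, in the manner of Le Cam (1973) and Birgé (1983). Here small brackets need not exist, and the measure in which they should be small is unknown.

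Our main tool, Lemma 3, supplies a substitute. It produces one family of weights, of small Rademacher width, that serves every measure under which the class has small entropy. The rule accepts the sets that pass the corresponding tests. Accepting a classifier through constraints on regions chosen from the data is also the approach of Hanneke, Wang and Xu (2026).

The proof uses several known ideas:

- symmetrization [Vapnik and Chervonenkis (1971)];
- the expression of an expected maximum through couplings [see van Handel (2025)];
- the control of selection bias by mutual information [Russo and Zou (2016), Xu and Raginsky (2017)];
- the study of a posterior given artificially planted points, as in Mossel, Niles-Weed, Sun and Zadik (2022).

Logarithmic losses are avoided by a self-bounding argument for mutual information (Lemma 5).

## 2. The results

We first state the entropy condition and define the rule. As usual, suprema and selections over $\mathscr G$ are assumed measurable; this is automatic for countable classes.

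For a family $\mathscr A$ of sets and a finite collection $S$ of points, let $\Delta(\mathscr A;S)$ be the number of different traces $D\cap S$, $D\in\mathscr A$. The *Vapnik–Chervonenkis entropy* of $\mathscr G$ is
$$H(r)=\mathbf E\log_2\Delta(\mathscr G;U_1,\dots,U_r),$$
where the $U_i$ are independent with law $Q$ on $K$. Our condition is
$$H(r)\le A\,r^{\rho/(1+\rho)},\qquad r=1,2,\dots\tag{4}$$

The bracketing condition implies (4). Indeed, a bracket whose gap contains $s$ sample points contributes at most $2^s$ traces. Hence $\mathbf E\Delta\le e^{H_B(\delta)}(1+\delta)^r$, and one takes $\delta=r^{-1/(1+\rho)}$.

The converse fails. Van Handel (2013, Proposition 1.7) gives a class of VC dimension two on a countable set whose bracketing numbers grow arbitrarily fast for suitable $Q$. Adjoining it to any class, on a disjoint part of $K$, adds only $O(\log r)$ to the entropy.

For a finite measure $\mu$, let $\Pi_\mu$ be a Poisson process with intensity $\mu$, and put
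$$\Lambda_{\mathscr A}(\mu)=\log\mathbf E\,\Delta(\mathscr A;\Pi_\mu).$$
This quantity is nondecreasing in $\mu$ and in $\mathscr A$. Nonnegative vectors in $\mathbb R^N$ are identified with measures on $[N]=\{1,\dots,N\}$. We write $\mathscr D=\{G\triangle G':G,G'\in\mathscr G\}$.

The rule is built in three steps, for a confidence parameter $z\ge\log n$.

*Step 1: the pooled sample.* Draw independent Poisson numbers $N_1,N_2$ with mean $n/2$. If either exceeds $n$, put $\hat{\mathscr G}=\mathscr G$ and return an arbitrary member. Otherwise list in random order those of $X_1,\dots,X_{N_1},Y_1,\dots,Y_{N_2}$ that fall in $K$, and call them $x_1,\dots,x_N$. Let $y_i=1$ for points of the first sample and $y_i=-1$ for points of the second. Put $I(D)=\{i:x_i\in D\}$ and $\mathscr I=\{I(D):D\in\mathscr D\}$.

*Step 2: the weights.* Let $k,\ell,M\in\{1,\dots,n^2\}$. Call a probability vector $\pi$ on $[N]$ *simple* if
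$$\Lambda_{\mathscr I}(2^jk\pi)\le \ell\,2^j/(j+1)^2\qquad\text{for all integers }j\ge0.\tag{5}$$
A *test family* for $(k,\ell,M)$ is a nonempty finite set $V$ of vectors $v\in[0,1]^N$, each with $\sum_iv_i\le M$, that has the following property.

> For every $I\in\mathscr I$ with $|I|\le M$ and every simple $\pi$ carried by $I$, some $v\in V$ vanishes off $I$ and satisfies $\langle\pi,v\rangle\ge1/2$.

The indicators of the sets $I$ form one such family. The width of $V$ is $W(V)=\mathbf E\max_{v\in V}|\langle v,\xi\rangle|$, where $\xi$ is uniform on $\{-1,1\}^N$. Choose, as a function of $\mathscr I$ and $N$ alone, a test family $V_{k,\ell,M}$ whose width is within $1$ of the infimum.

*Step 3: the tests.* Put $s_i(G)=2\,\mathbf I(x_i\in G)-1$. Let $\hat{\mathscr G}$ consist of those $G\in\mathscr G$ for which
$$\sum_iv_iy_is_i(G)\ge-t_{k,\ell,M},\qquad t_{k,\ell,M}=2W(V_{k,\ell,M})+8\sqrt{Mz},\tag{6}$$
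for all $(k,\ell,M)$ and all $v\in V_{k,\ell,M}$. The rule $\tilde G$ maximizes $\sum_iy_is_i(G)$ over $\hat{\mathscr G}$, with $z=\log^2n$. If $\hat{\mathscr G}$ is empty, $\tilde G$ is an arbitrary member of $\mathscr G$.

**THEOREM 1.** *Let $\alpha,\rho>0$, and assume (1), (2) and (4). Then, for all $p\ge1$,*
$$\mathbf E\,d_\triangle^p(\tilde G,G^*)\le C\,n^{-p\alpha/(2+\alpha+\rho\alpha)},\tag{7}$$
$$\mathbf E\,d_{f,g}^p(\tilde G,G^*)\le C\,\psi_n^p,\tag{8}$$
*where $C$ depends only on $p,\alpha,\rho,A,c_1,c_2,\eta_0$.*

Compared with Theorem 1 of Mammen and Tsybakov (1999), the hypothesis is weaker for every $\rho$. The rate in $d_\triangle$ is better by a power of $\log n$ for $\rho=1$ and by a power of $n$ for $\rho>1$. The rate in $d_{f,g}$ is unchanged. Since $\tilde G$ does not involve $Q$, the same estimate satisfies (7) for each dominating measure for which the assumptions hold.

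The bound (7) comes from a finite sample inequality that needs neither (2) nor (4). Put
$$\bar H(r)=\sup_{j\ge0}\,(j+1)^22^{-j}H(2^jr).$$

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Assume (1), let $z\ge\log n$, and let $r\ge1$ be an integer. With probability at least $1-5e^{-z}-2e^{-n/6}$, the class $\hat{\mathscr G}$ contains $G^*$ and*
$$\sup_{G\in\hat{\mathscr G}}d_\triangle(G,G^*)\le C\left[Q\Big\{x\in K:|f-g|(x)\le C\sqrt{c_1r/n}\Big\}+\frac{\bar H(r)+z}{r}\right].\tag{9}$$

Thus $\hat{\mathscr G}$ is a confidence region for $G^*$ whose diameter adapts to the margin and to the entropy. If $|f-g|\ge\eta$ on $K$, one may take $r$ of order $n\eta^2/c_1$. Under (4), the last term in (9) is then of the order of the classical bound for $r$ labels observed without noise.

We now turn to optimality. Let $K=[0,1]^d$, $d\ge2$, and let $Q$ be Lebesgue measure. Let $\Sigma(\gamma,L)$ be the Hölder class, with smoothness $\gamma$ and constant $L$, of functions $b:[0,1]^{d-1}\to[0,1]$. The boundary fragments
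$$G_b=\{x\in K:x_d\le b(x_1,\dots,x_{d-1})\},\qquad b\in\Sigma(\gamma,L),$$
form a class $\mathscr G_{\rm frag}$ with bracketing exponent $\rho=(d-1)/\gamma$. Let $\mathscr F_{\rm frag}$ be the set of pairs $(f,g)$ satisfying (1) and (2) for this class, with constants as in Theorem 3 of Mammen and Tsybakov (1999). That theorem bounds the minimax value of $\mathbf E d_\triangle^p$ over $\mathscr F_{\rm frag}$ from below by a positive multiple of $\delta_n^p$, for large $n$. Together with (7) it gives the following.

**COROLLARY 1.** *For all $\alpha,\gamma>0$ and $p\ge1$, the minimax value of $\mathbf E d_\triangle^p$ over $\mathscr F_{\rm frag}$ is of exact order $\delta_n^p$, and $\tilde G$ attains this order.*

In particular, (7) cannot be improved under the assumptions of Theorem 1. The next result shows that a change of rule is necessary.

**THEOREM 3.** *Let $\alpha>0$, $\rho=(d-1)/\gamma>1$ and $m=n$. There are a constant $c>0$ and pairs $(f,g)=(f_n,g_n)$ satisfying (1) and (2) for $\mathscr G_{\rm frag}$, with $c_1=c_2=2$, such that the following holds for large $n$. With probability at least $1/2$, every minimizer $\hat G$ of the empirical risk over $\mathscr G_{\rm frag}$ satisfies*
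$$d_\triangle(\hat G,G^*)\ge c\,n^{-\alpha/[(1+\alpha)(1+\rho)]},\qquad d_{f,g}(\hat G,G^*)\ge c\,n^{-1/(1+\rho)}.$$
*For $\alpha=1$ one can take $f-g=1/2-x_d$.*

So for $\rho>1$ the bounds of Mammen and Tsybakov are exact for their estimate. For $\alpha=1$ this holds even when $f-g$ is Lipschitz, where their sieve is faster in both distances. This confirms their conjecture in the range $\rho>1$. For example, with Lipschitz boundaries in $\mathbb R^3$ and $\alpha=1$, empirical risk minimization has worst-case rate $n^{-1/6}$ in $d_\triangle$, while $\tilde G$ has rate $n^{-1/5}$.

**REMARK 1.** The randomization in Step 1 can be removed if the estimate is allowed to leave $\mathscr G$. Use the set $\{x:\mathbf P(x\in\tilde G\mid\text{data})\ge1/2\}$. Each of its two distances from $G^*$ is at most twice the conditional mean of the corresponding distance for $\tilde G$. Theorem 1 carries over by Jensen's inequality.

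**REMARK 2.** The results concern rates only. Step 2 is an optimization problem of exponential size, and we do not claim an efficient algorithm.

## 3. Proofs

The letter $C$ denotes constants that may change from line to line. They are absolute, except in the proofs of Theorems 1 and 3, where they may depend on the model parameters. Points of a Poisson process are counted with multiplicity. We begin with two preliminary lemmas.

**LEMMA 1.** *If $r\ge1$ is an integer and $t\ge r$, then*
$$\Lambda_{\mathscr D}(tQ|_K)\le23\,(t/r)\,H(r).\tag{10}$$

PROOF. Boucheron, Lugosi and Massart (2000) proved that $Z=\log_2\Delta(\mathscr G;U_1,\dots,U_s)$ satisfies $\log\mathbf Ee^{\lambda Z}\le(e^\lambda-1)\mathbf EZ$ for all real $\lambda$. Since $\Delta(\mathscr D;\cdot)\le\Delta(\mathscr G;\cdot)^2$, we get $\mathbf E\Delta(\mathscr D;U_1,\dots,U_s)\le e^{3H(s)}$.

The function $H$ is nondecreasing and subadditive, so $H(s)\le(1+s/r)H(r)$. Averaging over a Poisson number $s$ with mean $t$ bounds the left side of (10) by $3H(r)+t(e^{3H(r)/r}-1)$. Finally, $H(r)\le r$, and $e^{3x}-1\le20x$ on $[0,1]$. □

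**LEMMA 2.** *Let $\Pi=\Pi_\mu$ and $|c|\le1$. Then*
$$\mathbf E\sum_S\ \sup_{D}\ e^{-c\mu(D)}(1+c)^{|S|}\le e^{\Lambda_{\mathscr A}(2\mu)},\tag{11}$$
*where $S$ runs over the traces of $\mathscr A$ on $\Pi$, and $D$ over the members of $\mathscr A$ with trace $S$. Moreover, for measurable $0\le\phi\le1$,*
$$\mathbf E\sup_{D\in\mathscr A}\exp\{\tfrac12|\Pi\cap D|-\mu(D)\}\le e^{\Lambda_{\mathscr A}(2\mu)},\tag{12}$$
$$\mathbf E\sup_{D\in\mathscr A}\exp\Big\{\tfrac12\int_D\phi\,d\mu-\sum_{x\in\Pi\cap D}\phi(x)\Big\}\le e^{\Lambda_{\mathscr A}(2\phi\mu)}.\tag{13}$$

PROOF. Let $\Pi'$ be an independent copy of $\Pi$, so that $e^{-c\mu(D)}=\mathbf E(1-c)^{|\Pi'\cap D|}$. The left side of (11) is therefore at most
$$\mathbf E\sum_{S'}(1+c)^{|S'\cap\Pi|}(1-c)^{|S'\cap\Pi'|},$$
where $S'$ runs over the traces on the superposition $\Pi+\Pi'$. Given the superposition, its points are assigned to $\Pi$ or $\Pi'$ by fair coins. Each summand then has conditional mean one, which proves (11).

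The case $c=1$ gives (12). For (13), retain each point $x$ of $\Pi$ with probability $\phi(x)$, and call the result $\Pi''$. This is a Poisson process with intensity $\phi\mu$. By (11) with $c=-1/2$,
$$\mathbf E\sup_D\exp\Big\{\tfrac12\int_D\phi\,d\mu-|\Pi''\cap D|\Big\}\le e^{\Lambda_{\mathscr A}(2\phi\mu)}.$$
Now apply Jensen's inequality conditionally on $\Pi$. □

In the proofs of Theorems 1 and 2 we extend both samples to infinite sequences and ignore the restriction $N_1,N_2\le n$. By Chernoff's bound this alters the rule with probability at most $2e^{-n/6}$. The points $x_i$ then form a Poisson process with intensity
$$\mu=\tfrac n2(f+g)\,Q|_K\le c_1n\,Q|_K .$$
Given these points, the signs $\zeta_i=y_is_i(G^*)$ are independent, with means
$$\theta_i=\theta(x_i)\ge0,\qquad\theta=|f-g|/(f+g),$$
where $\theta=0$ on $\{f+g=0\}$.

**PROOF OF THEOREM 1.** We use Theorem 2, which is proved below. Both distances are bounded by $2$. We may therefore assume that $n$ is large and discard events of probability $O(e^{-z})$, where $z=\log^2n$.

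Take $r=\lceil\delta_n^{-(1+\rho)}\rceil$. Since $n=\delta_n^{-(2/\alpha+1+\rho)}$, we have $\sqrt{r/n}\le2\delta_n^{1/\alpha}$. By (4), $(\bar H(r)+z)/r\le C\delta_n$. Theorem 2 and (2) give
$$G^*\in\hat{\mathscr G},\qquad d_\triangle(\tilde G,G^*)\le u_0:=C\delta_n .$$
This proves (7).

For (8), put $\varepsilon_n=n^{-1/(1+\rho)}$. By (4) and (10), $\Lambda_{\mathscr D}(2\mu)\le Cn\varepsilon_n$. Apply Markov's inequality to (12), and to (13) with $\phi=\theta$. Outside an event of probability $2e^{-z}$, all $D\in\mathscr D$ satisfy
$$|I(D)|\le Cn(Q(D)+\varepsilon_n),\qquad \frac n4\int_D|f-g|\,dQ\le\sum_{i\in I(D)}\theta_i+Cn\varepsilon_n .\tag{14}$$
Put $\Gamma(G)=\sum_{i\in I(G\triangle G^*)}(\theta_i-\zeta_i)$. Since $G^*\in\hat{\mathscr G}$, the definition of $\tilde G$ gives $\sum_{i\in I(\tilde G\triangle G^*)}\zeta_i\le0$. Hence
$$\tfrac n4\,d_{f,g}(\tilde G,G^*)\le\Gamma(\tilde G)+Cn\varepsilon_n .\tag{15}$$

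We bound $\Gamma$ by chaining, and first construct nets. Consider a Poisson process with intensity $tQ|_K$, $t\ge1$. By (4), (10), (13) and Markov's inequality, it has a realization with two properties. The class $\mathscr G$ has at most $\exp(Ct^{\rho/(1+\rho)})$ traces on it, and any two sets with the same trace are within $Ct^{-1/(1+\rho)}$ in $d_\triangle$. Thus, for $0<u\le1$, the class $\mathscr G$ has a nonrandom $u$-net with at most $\exp(Cu^{-\rho})$ members.

Let $u_j=2^{-j}u_0$, and let $J$ be the first index with $u_J\le\varepsilon_n$. For $G$ within $u_0$ of $G^*$, put $G_0=G^*$, and let $G_j$ be a nearest member of the $u_j$-net for $1\le j\le J$. Given the points, (14) shows that $\Gamma(G_j)-\Gamma(G_{j-1})$ is a sum of at most $Cnu_j$ independent centered terms, each bounded by $2$.

By Hoeffding's inequality and a union bound, all these increments are at most $C(nu_j^{1-\rho})^{1/2}$. The exceptional event has probability at most $\sum_j\exp(-u_j^{-\rho})=O(e^{-z})$. Also $|\Gamma(G)-\Gamma(G_J)|\le Cn\varepsilon_n$ by (14). Now (15) yields
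$$d_{f,g}(\tilde G,G^*)\le C\varepsilon_n+Cn^{-1/2}\sum_{j=1}^Ju_j^{(1-\rho)/2}\le C\psi_n .$$
For $\rho<1$ the last step uses $n^{-1/2}\delta_n^{(1-\rho)/2}=\delta_n^{(1+\alpha)/\alpha}\ge\varepsilon_n$. □

**PROOF OF THEOREM 2.** The proof rests on the following statement, which holds for an arbitrary family $\mathscr I$ of subsets of $[N]$.

**LEMMA 3.** *There are absolute constants $\varepsilon_*\in(0,1]$ and $C$ such that the following holds for all positive integers $k,\ell,M$. If*
$$\ell\le\varepsilon_*k\qquad\text{and}\qquad\Lambda_{\mathscr I}\big((k/M)\mathbf 1\big)\le k,\tag{16}$$
*then some test family for $(k,\ell,M)$ has width at most $C\sqrt{kM}$.*

We first deduce the theorem.

*The labels.* Condition on the points $x_i$. This fixes all the families $V=V_{k,\ell,M}$. By symmetrization, $\mathbf E\max_{v\in V}|\langle v,\zeta-\theta\rangle|\le2W(V)$. This maximum is a convex, $\sqrt M$-Lipschitz function of $\zeta$.

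A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [Boucheron, Lugosi and Massart (2013), Theorem 6.10]. So, outside an event of probability $n^6e^{-8z}\le e^{-z}$,
$$|\langle v,\zeta-\theta\rangle|\le t_{k,\ell,M}\qquad\text{for all }(k,\ell,M)\text{ and }v\in V_{k,\ell,M}.\tag{17}$$
Since $\langle v,\theta\rangle\ge0$, (17) implies $G^*\in\hat{\mathscr G}$.

Next let $G\in\hat{\mathscr G}$, and let $v\in V_{k,\ell,M}$ vanish off $I(G\triangle G^*)$. The left side of (6) equals $-\langle v,\zeta\rangle$, so (17) gives
$$\langle v,\theta\rangle\le2t_{k,\ell,M}.\tag{18}$$

*The points.* Let $C_1\ge8$ and $C_2\ge200$ be absolute constants, chosen below. Put
$$\eta=C_1\sqrt{c_1r/n},\qquad B=\{x\in K:|f-g|(x)>\eta\}.$$
If $Q(B)<1/2$, then (9) is trivial. Otherwise $\eta\le c_1$, and $\eta\le4$ because $\int|f-g|\,dQ\le2$. Therefore
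$$r\le c_1n/C_1^2,\qquad c_1\le16n/C_1^2.\tag{19}$$

On $\{f+g>0\}$ define $\lambda(x)=2r/[n(f+g)(x)]$, and put $\lambda_i=\lambda(x_i)$. Then $\lambda\mu\le rQ|_K$, with equality on $B$, and $\lambda_i\ge r/(c_1n)$. On $B$ we have $\lambda\le2r/(n\eta)\le1$, by (19). We claim that, outside an event of probability $4e^{-z}$, for all $j\ge0$ and $D\in\mathscr D$,
$$\Lambda_{\mathscr I}\big(2^j(\lambda_i)_{i\le N}\big)\le23H(2^jr)+z+j,\tag{20}$$
$$|I(D)|\le2c_1nQ(D)+92c_1nH(r)/r+2z,\tag{21}$$
$$\sum_{i\in I(D\cap B)}\lambda_i\ge\tfrac12rQ(D\cap B)-46H(r)-z.\tag{22}$$

For (20), retain $x_i$ with probability $1-\exp(-2^j\lambda_i)$. The exponential of the left side is the conditional mean number of traces of $\mathscr D$ on the retained points. Unconditionally, these points form a Poisson process with intensity at most $2^jrQ|_K$. So (20) follows from (10) and Markov's inequality, with total failure probability at most $\sum_je^{-z-j}\le2e^{-z}$. In the same way, (21) follows from (12), and (22) follows from (13) with $\phi=\lambda\mathbf I_B$.

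*Conclusion.* Assume (17) and (20)–(22). Suppose that some $G\in\hat{\mathscr G}$ satisfies
$$\delta:=Q(D)\ge C_2\big[Q(K\setminus B)+(\bar H(r)+z)/r\big],\qquad D=G\triangle G^*.$$
By (19), (21) and (22),
$$|I(D)|\le3c_1n\delta,\qquad s:=\sum_{i\in I(D\cap B)}\lambda_i\ge r\delta/4 .$$
Take
$$k=\lfloor r\delta/4\rfloor,\quad\ell=\lfloor\varepsilon_*k\rfloor,\quad M=\lceil3c_1n\delta\rceil,\quad\pi_i=\lambda_i\,\mathbf I(x_i\in D\cap B)/s .$$
Then $k\ge C_2(\bar H(r)+z)/8\ge z$ and $M\le4c_1n\delta$. By (19), $k$, $\ell$ and $M$ are at most $n^2$.

The right side of (20) is at most $C(\bar H(r)+z)2^j/(j+1)^2$. Fix $C_2$ so large that $\ell\ge1$ and this bound is at most $\ell2^j/(j+1)^2$. Since $k\pi_i\le\lambda_i$, the vector $\pi$ is simple. Since $k/M\le\lambda_i$ for all $i$, condition (16) holds. Lemma 3 now gives
$$t_{k,\ell,M}\le C\sqrt{kM}\le C\delta\sqrt{c_1nr},$$
where $C$ does not depend on $C_1$.

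Some $v\in V_{k,\ell,M}$ vanishes off $I(D)$ and has $\langle\pi,v\rangle\ge1/2$. For $x_i\in B$ we have $\theta_i\ge\eta n\lambda_i/(2r)$. Hence
$$\langle v,\theta\rangle\ge\frac{\eta n}{2r}\cdot\frac s2\ge\frac{\eta n\delta}{16}=\frac{C_1}{16}\,\delta\sqrt{c_1nr}.$$
This contradicts (18) when $C_1$ is large enough. □

**PROOF OF LEMMA 3.** Let $\mathscr I_M=\{I\in\mathscr I:|I|\le M\}$. For each $I\in\mathscr I_M$, choose among the simple vectors carried by $I$ a finite $1/4$-net for the $\ell_1$-norm. Let $\Omega$ be the finite set of pairs $\omega=(I,\pi)$ obtained in this way. If $\Omega$ is empty, take $V=\{0\}$.

We write $e_j=\varepsilon_*/(j+1)^2$. The constants $C$ below do not depend on $\varepsilon_*\in(0,1]$, which is chosen at the end.

*Reduction by duality.* For $\sigma>0$ consider
$$\inf_{(v_\omega)}\ \mathbf E\max_{\omega=(I,\pi)}\Big[\sum_{i\in I}\pi_i(1-v_{\omega,i})_++\sigma\langle v_\omega,\xi\rangle\Big],\tag{23}$$
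where $v_\omega\in\mathbb R^N$ is constrained by $v_{\omega,i}\le0$ for $i\notin I$. It suffices to show that (23) is at most $1/5$ when $\sigma^2kM$ is a suitable absolute constant.

To see this, take vectors for which the expectation is at most $1/4$. Then $\sum_i\pi_i(1-v_{\omega,i})_+\le1/4$ for every $\omega$, and $\mathbf E\max_\omega\langle v_\omega,\xi\rangle\le1/(4\sigma)$. Truncate all coordinates to $[0,1]$. The truncated vector $\bar v_\omega$ vanishes off $I$ and has $\langle\pi,\bar v_\omega\rangle\ge3/4$. By the choice of the nets, these vectors form a test family.

By the contraction principle, applying a $1$-Lipschitz map fixing $0$ to every coordinate does not increase $\mathbf E\max_\omega\langle v_\omega,\xi\rangle$ [Boucheron, Lugosi and Massart (2013), Theorem 11.6]. So the width is at most
$$2\,\mathbf E\max_\omega\langle\bar v_\omega,\xi\rangle+\sqrt M\le1/(2\sigma)+\sqrt M\le C\sqrt{kM}.$$

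The expectation in (23) is the maximum, over conditional laws of $\omega$ given $\xi$, of the expected bracket. This expected bracket is continuous and convex in $(v_\omega)$, and linear in the conditional law, which ranges over a compact convex set. By the minimax theorem [Sion (1958)] we may fix the conditional law first.

Put $Z=\sigma\,\mathbf E(\xi\mid\omega)$. The infimum of
$$\mathbf E\sum_i\big[\pi_i(1-v_{\omega,i})_++Z_iv_{\omega,i}\big]$$
can be computed coordinate by coordinate. It is $-\infty$ unless, almost surely,
$$0\le Z_i\le\pi_i\ \text{ for }i\in I,\qquad Z_i\le0\ \text{ for }i\notin I.\tag{24}$$
In that case it equals $\mathbf E\|Z^+\|_1$, where $Z=Z^+-Z^-$ is the decomposition into positive and negative parts. By Jensen's inequality,
$$\mathbf Ee^{\langle\phi,Z\rangle}\le e^{\sigma^2\|\phi\|_2^2/2}\qquad\text{for all }\phi\in\mathbb R^N.\tag{25}$$
It remains to deduce from (24) and (25) that
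$$\mathbf E\|Z^+\|_1\le1/5.\tag{26}$$

The idea is to draw points from the random measure $|Z|$. Small entropy means that a few draws reveal the signs of $Z$ (Lemma 4). Inequality (25) means that no function chosen from a few draws can correlate well with $Z$ (Lemma 5).

*Two lemmas on sampling from a random measure.* Let $w$ be a random subprobability vector on a finite set $\mathcal X$, determined by $\omega$. Given $\omega$, let $T_1,T_2,\dots$ be independent draws, equal to $x$ with probability $w(x)$ and *blank* with the remaining probability. Put $w^{(r)}=\mathbf E(w\mid T_1,\dots,T_r)$. An object is *$r$-measurable* if it is a function of $T_1,\dots,T_r$.

**LEMMA 4.** *Let $\omega=(I,\pi)$ have any law on $\Omega$. Let $a,b\ge0$ be vectors determined by $\omega$, with $\|a\|_1+\|b\|_1\le1$, $b\le\pi$, and $a=0$ on $I$. Take $w(i,+)=b_i$ and $w(i,-)=a_i$. Then, for $r=2^jk$ with $j\ge0$,*
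$$\mathbf E\sum_i\min\big\{w^{(2r)}(i,+),\,w^{(2r)}(i,-)\big\}\le Ce_j.\tag{27}$$
*If $I'\in\mathscr I_M$ is $r$-measurable and contains all plus points among $T_1,\dots,T_r$, then*
$$\mathbf E\,b([N]\setminus I')\le Ce_j.\tag{28}$$

PROOF. Let $S$ consist of the plus points among $T_1,\dots,T_r$, so that $S\subset I$. For a multiset $R$ in $[N]$ put
$$F(R)=\max\{|R\setminus I''|:I''\in\mathscr I_M,\ I''\supset S\},$$
where $|R\setminus I''|$ counts the points of $R$ outside $I''$ with multiplicity. For $0\le h\le r$, let $R_h$ consist of the minus points among $T_{r+1},\dots,T_{r+h}$ and the plus points among $T_{r+h+1},\dots,T_{2r}$.

We first bound $\mathbf EF(R_0)$. Each $I''$ determines the set $P$ of positions $s\le2r$ at which $T_s$ is a plus point outside $I''$. The number of different sets $P$ is the number $\Delta$ of traces on the plus points among the $2r$ draws. Also
$$2^{F(R_0)}\le\sum_P2^{|P|}\,\mathbf I\big(P\subset\{r+1,\dots,2r\}\big).$$
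Exchange the draws in positions $s$ and $r+s$ by independent fair coins, for $s\le r$. This preserves the joint law. A given $P$ lands in the second half with probability at most $2^{-|P|}$. Hence $\mathbf E2^{F(R_0)}\le\mathbf E\Delta$.

A Poisson number with mean $4r$ is at least $2r$ with probability at least $1/2$. Since $b\le\pi$, (5) and (16) give
$$\mathbf E(\Delta\mid\omega)\le2e^{\Lambda_{\mathscr I}(4r\pi)}\le2e^{4re_j}.$$
As $1\le\varepsilon_*k\le Cre_j$, Jensen's inequality yields
$$\mathbf EF(R_0)\le Cre_j.\tag{29}$$
This proves (28), because $r\,\mathbf Eb([N]\setminus I')=\mathbf E|R_0\setminus I'|\le\mathbf EF(R_0)$.

For (27), let $R_h'$ be $R_h$ without the contribution of $T_{r+h}$. Put
$$\phi_h(i)=F(R'_h+\{i\})-F(R'_h)\in\{0,1\}.$$
The function $\phi_h$ does not involve $T_{r+h}$, so
$$\mathbf EF(R_h)-\mathbf EF(R_{h-1})=\mathbf E\langle\phi_h,a-b\rangle .$$
All points of $R_r$ lie outside $I$, so $\mathbf EF(R_r)=r\,\mathbf E\|a\|_1$. Summing over $h$ gives
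$$\sum_{h=1}^r\mathbf E\big[\langle1-\phi_h,a\rangle+\langle\phi_h,b\rangle\big]=\mathbf EF(R_0).$$
Each $\phi_h$ is $2r$-measurable. Conditioning on $T_1,\dots,T_{2r}$ shows that every summand is at least the left side of (27). Now use (29). □

A nonrandom function $u:\mathcal X\to[-1,1]$ is called *$(\beta,t)$-light*, for $\beta\ge0$, if
$$\mathbf P(\langle u,w\rangle>\beta)\le2e^{-t}.$$
A random function is called $(\beta,t)$-light if each of its possible values is. We write $\mathrm{Ent}$ for Shannon entropy, with natural logarithms.

**LEMMA 5.** *Let $q\ge1$ be an integer, let $M'\ge1$, and let $\beta_1,\beta_2,\dots\ge0$ have sum at most $C_0$. Assume the following.*

(a) $\mathrm{Ent}(T_1,\dots,T_q)\le q\,[\mathbf Ew(\mathcal X)\log M'+C_0]$.

(b) *For every $i\ge1$ and every $2^iq$-measurable set $B\subset\mathcal X$ with $|B|\le16^{-i}M'$, there is a $2^iq$-measurable, $(\beta_i,4^iq)$-light function $u$ with $\mathbf Ew(B)\le\mathbf E\langle u,w\rangle+\beta_i$.*

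*Then, for every integer $l\ge0$, every $q$-measurable $(\beta,2^lq)$-light function $u$ satisfies*
$$\mathbf E\langle u,w\rangle\le\beta+C'2^{-l/2},$$
*where $C'$ depends only on $C_0$.*

PROOF. In this proof $C'$ denotes constants depending only on $C_0$. Put
$$\kappa(r)=\mathbf E\sum_xw^{(r)}(x)\log_+\big(M'w^{(r)}(x)\big).$$
By convexity $\kappa$ is nondecreasing, and $\kappa\le\log M'$.

Let $r$ be a multiple of $q$. Let $\mathrm{MI}(r,s)$ be the mutual information between $(T_1,\dots,T_r)$ and $(T_{r+1},\dots,T_{r+s})$. By subadditivity, (a) holds with $r$ in place of $q$. By the chain rule and exchangeability,
$$\begin{aligned}\mathrm{Ent}(T_1,\dots,T_r\mid T_{r+1},\dots,T_{r+s})&\ge r\,\mathrm{Ent}(T_{r+s+1}\mid T_1,\dots,T_{r+s})\\&\ge r\,[\mathbf Ew(\mathcal X)\log M'-\kappa(r+s)].\end{aligned}$$
Therefore
$$\mathrm{MI}(r,s)\le r\,[C_0+\kappa(r+s)].\tag{30}$$

Let $u$ be $r$-measurable and $(\beta,t)$-light, and set $u(\text{blank})=0$. The average $\bar u=s^{-1}\sum_{h=1}^su(T_{r+h})$ has mean $\mathbf E\langle u,w\rangle$. Consider the event
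$$\mathcal A=\{\bar u>\beta+\sqrt{2t/s}\}.$$
Under the product of the laws of the two blocks of draws, $\mathcal A$ has probability at most $3e^{-t}$, by lightness and Hoeffding's inequality. The variational formula for relative entropy, applied to $t\,\mathbf I_{\mathcal A}$, gives $t\,\mathbf P(\mathcal A)\le\mathrm{MI}(r,s)+\log4$. Take $t=Lr$ and $s=L^2r$ with an integer $L\ge1$. Since $\bar u\le1$, (30) yields
$$\mathbf E\langle u,w\rangle\le\beta+\sqrt{2/L}+\frac{C_0+2+\kappa(2L^2r)}{L}.\tag{31}$$

We now use (31) to bound $\kappa$ itself. Put
$$\kappa_i=\kappa(2^iq),\qquad\tau_i=16^i/M',\qquad B_i=\{x:w^{(2^iq)}(x)>\tau_i\}.$$
Then $|B_i|\le16^{-i}M'$. By (b), and (31) with $r=2^iq$ and $L=2^i$,
$$\mathbf Ew(B_i)\le2\beta_i+C'2^{-i/2}+2^{-i}\kappa_{3i+1},\qquad i\ge1.\tag{32}$$

For $y\ge0$ we have $\log_+(M'y)\le3\,\#\{i\ge0:y>\tau_i\}$ and $y\,\mathbf I(y>\tau_{i+1})\le2(y-\tau_i)_+$. Hence, for every integer $h\ge1$,
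$$y\log_+(M'y)\le3(h+1)y+6\sum_{i\ge h}(y-\tau_i)_+ .$$
For $i\ge h$, Jensen's inequality gives
$$\mathbf E\sum_x\big(w^{(2^hq)}(x)-\tau_i\big)_+\le\mathbf E\sum_x\big(w^{(2^iq)}(x)-\tau_i\big)_+\le\mathbf Ew(B_i).$$
Combining these two bounds with (32), we obtain
$$\kappa_h\le C'h+6\sum_{i\ge h}2^{-i}\kappa_{3i+1}.$$

The number $\kappa_*=\sup_{h\ge8}\kappa_h/h$ is finite, since $\kappa$ is bounded. For $h\ge8$,
$$6\sum_{i\ge h}2^{-i}(3i+1)=12(3h+4)2^{-h}\le h/2.$$
So $\kappa_*\le C'+\kappa_*/2$. By monotonicity, $\kappa_h\le C'(h+1)$ for all $h\ge0$. The assertion follows from (31) with $r=q$ and $L=2^l$. □

*Proof of (26).* We apply Lemma 5 twice: first on a fixed set, then on all of $[N]$.

*First application.* We show that, for an absolute constant $C_3$, all integers $j\ge1$, $l\ge0$ and all nonrandom $J\subset[N]$,
$$\sigma^2|J|\,2^jk\le4^{-l}\quad\Longrightarrow\quad\mathbf P\big\{Z^+(J)>C_3(e_j+2^{-l/2})\big\}\le2e^{-2^jk}.\tag{33}$$
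Let $J$ be nonempty, and put $q=2^jk$. By (24), $Z^+(J)\le1$. So (25) gives
$$\mathbf P\{Z^-(J)>3\}\le\mathbf P\Big\{\sum_{i\in J}Z_i<-2\Big\}\le e^{-q}.$$
It is therefore enough to show that the event
$$\mathcal E=\{Z^+(J)>C_3(e_j+2^{-l/2}),\ Z^-(J)\le3\}$$
has probability at most $e^{-q}$. Suppose it does not, and give $\omega$ its conditional law on $\mathcal E$.

Take $\mathcal X=J\times\{+,-\}$, $w(i,\pm)=Z_i^\pm/4$ and $M'=2|J|$. By (24), Lemma 4 applies. Condition (a) of Lemma 5 holds because $\mathrm{Ent}(T_1)\le\log2+\mathbf Ew(\mathcal X)\log|\mathcal X|$.

For $\phi:J\to[-1,1]$ put $u_\phi(i,\pm)=\pm\phi(i)$, so that $\langle u_\phi,w\rangle=\langle\phi,Z\rangle/4$. For $t\ge q$, (25) gives
$$\mathbf P\big\{\langle\phi,Z\rangle>2\sigma\|\phi\|_2\sqrt t\ \big|\ \mathcal E\big\}\le e^{q-2t}\le e^{-t}.$$
Thus
$$u_\phi\text{ is }\big(\sigma\|\phi\|_2\sqrt t,\ t\big)\text{-light for every }t\ge q.\tag{34}$$

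Let $r=2^hq$ with $h\ge0$, and let $B\subset\mathcal X$ be $r$-measurable. On the projection of $B$ to $J$, let $\phi(i)$ be the sign of $w^{(r)}(i,+)-w^{(r)}(i,-)$. Elsewhere let $\phi(i)=0$. Then $\|\phi\|_2^2\le\min(|B|,|J|)$. The identity $y+y'=|y-y'|+2\min(y,y')$ and (27) give
$$\mathbf Ew(B)\le\mathbf E\langle u_\phi,w\rangle+Ce_{j+h}.\tag{35}$$

If $|B|\le16^{-h}M'$ and $t=4^hq$, then $\sigma\|\phi\|_2\sqrt t\le\sqrt2\,2^{-h}$. So (34) and (35) verify condition (b) with $\beta_h=C(e_{j+h}+2^{-h})$. The sum of these numbers is bounded by an absolute constant.

Finally take $h=0$ and $B=\mathcal X$. By (34), the corresponding $u_\phi$ is $(2^{-l/2},2^lq)$-light. Lemma 5 and (35) give $\mathbf Ew(\mathcal X)\le C(e_j+2^{-l/2})$, with $C$ independent of $C_3$. But $w(\mathcal X)>C_3(e_j+2^{-l/2})/4$ on $\mathcal E$. This is a contradiction for large $C_3$, and (33) follows.

*Second application.* Return to the original law of $\omega$. Let $l\ge1$ be an integer, and choose $\sigma$ so that $\sigma^2kM=8^{-l}$. Take $\mathcal X=[N]$, $w=Z^+$, $q=k$ and $M'=M$.

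To check (a), let $n_s$ be the number of sequences of length $s$ in $[N]$ that lie in a single member of $\mathscr I_M$. Let $\Pi$ be a Poisson process with intensity $k/(2M)$ at each index. The mean number of ordered $s$-tuples of distinct points of $\Pi$ lying in a single member is $n_s(k/2M)^s$. Each member has intensity at most $k/2$. By (11) with $c=1$, and by (16),
$$n_s\Big(\frac k{2M}\Big)^s\le s!\ \mathbf E\sum_S2^{|S|}\le s!\,e^{3k/2},$$
where $S$ runs over the traces of $\mathscr I_M$ on $\Pi$. Hence $n_s\le(2M)^se^{3k/2}$ for $s\le k$.

All nonblank draws lie in $I$, by (24). Describing first their positions and then their values gives
$$\mathrm{Ent}(T_1,\dots,T_k)\le k\log2+k\,\mathbf Ew(\mathcal X)\log(2M)+\tfrac32k\le k\,[\mathbf Ew(\mathcal X)\log M+3].$$

To check (b), let $|B|\le16^{-i}M$ and take $u=\mathbf I_B$. Since $\sigma^2|B|4^ik\le4^{-i}$, (33) shows that $u$ is $(\beta_i,4^ik)$-light with $\beta_i=C_3(e_{2i}+2^{-i/2})$. Again the sum of the $\beta_i$ is bounded by an absolute constant.

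Now choose a $k$-measurable $I'\in\mathscr I_M$ containing all nonblank draws among $T_1,\dots,T_k$. Since $\sigma^2|I'|2^lk\le4^{-l}$, (33) shows that $\mathbf I_{I'}$ is $(C_3(e_l+2^{-l/2}),2^lk)$-light. By Lemma 5,
$$\mathbf EZ^+(I')\le C(\varepsilon_*+2^{-l/2}).$$
By (28) with $a=0$ and $b=Z^+$, we also have $\mathbf EZ^+([N]\setminus I')\le C\varepsilon_*$. Thus $\mathbf E\|Z^+\|_1\le C(\varepsilon_*+2^{-l/2})$ with an absolute constant $C$. Choosing $\varepsilon_*$ small and $l$ large proves (26), and with it Lemma 3. □

**PROOF OF THEOREM 3.** Put $\varepsilon_n=n^{-1/(1+\rho)}$ and $\delta=(c_3\varepsilon_n)^{\alpha/(1+\alpha)}$, where $c_3>0$ is chosen below. On $K$ let
$$f-g=\operatorname{sign}(\tfrac12-x_d)\,|\tfrac12-x_d|^{1/\alpha}.$$
On the strip $|x_d-\frac12|\le\delta$ let $f+g=|f-g|$. On the rest of $K$ let $f+g$ be the constant that makes $\int_K(f+g)=2$. For large $n$ this constant lies in $[2,3]$. So $f$ and $g$ are densities, they lie in $[1/2,2]$ off the strip, and (1) and (2) hold with $c_1=c_2=2$ and $G^*=G_{1/2}$.

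Let $\Gamma(b)$ be the number of observations misclassified by $G^*$ minus the number misclassified by $G_b$. Empirical risk minimizers are the maximizers of $\Gamma$. Observations in the strip are classified correctly by $G^*$, so their contribution to $\Gamma(b)$ is never positive.

*A distant boundary has a large gain.* Divide $[0,1]^{d-1}$ into $\lceil\varepsilon_n^{-1/\gamma}\rceil^{d-1}\asymp n\varepsilon_n$ equal cubes. In each cube place a rescaled copy $\varphi_j$ of a fixed nonnegative smooth bump, with height a small constant times $\varepsilon_n$. If this constant is small enough, every function $b=\frac12+\delta+\sum_{j\in S}\varphi_j$ belongs to $\Sigma(\gamma,L)$ for large $n$.

The regions $\{\frac12+\delta<x_d\le\frac12+\delta+\varphi_j\}$ have volume of order $1/n$. Let $S$ index the regions that contain exactly one $X$ and no $Y$. Then $\mathbf E|S|\ge3c_3n\varepsilon_n$ for a constant $c_3>0$. This bound uses only $1/2\le f,g\le2$ on the regions, so $c_3$ can be fixed independently of $\delta$.

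Resampling one observation changes $|S|$ by at most $2$, and changes it with probability $O(\varepsilon_n)$. So $\operatorname{Var}|S|=O(n\varepsilon_n)$ by the Efron–Stein inequality. The number of observations in the upper half of the strip has mean and variance at most $n\delta^{(1+\alpha)/\alpha}=c_3n\varepsilon_n$. By Chebyshev's inequality,
$$\mathbf P\Big\{\max_b\Gamma(b)\ge c_3n\varepsilon_n\Big\}\to1.\tag{36}$$

*Nearby boundaries have a small gain.* For $0<\beta<1$ let
$$\Sigma_\beta=\{b\in\Sigma(\gamma,L):\|b-\tfrac12\|_1\le\beta\delta\},\qquad U(b)=\{x\in K:\tfrac12+\delta<x_d\le b(x_1,\dots,x_{d-1})\}.$$
The supremum norm entropy of $\Sigma(\gamma,L)$ at scale $u$ is $O(u^{-\rho})$ [Kolmogorov and Tikhomirov (1959)]. So $\Sigma_\beta$ contains a $u$-net of at most $\exp(Cu^{-\rho})$ functions, with $C$ independent of $\beta$.

Each $b'\in\Sigma_\beta$ exceeds $\frac12+\frac\delta2$ on a set of measure at most $2\beta$. Hence, for $u\le\delta/2$, the brackets $[U(b'-u),U(b'+u)]$ around the net functions have size at most $4\beta u$. They cover the sets $U(b)$, $b\in\Sigma_\beta$, each of which has volume at most $\beta\delta$.

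Chain from the empty set through the lower ends of these brackets at the scales $u_j=2^{-j}\delta$, $1\le j\le J$. At scale $u_j$ there are at most $\exp(Cu_j^{-\rho})$ links, each of volume at most $C\beta u_j$. The remainder lies in the gap of the last bracket. Let $\nu(U)$ be the number of points of one sample in $U$, minus its mean. Bernstein's inequality gives, for either sample,
$$\mathbf E\sup_{b\in\Sigma_\beta}|\nu(U(b))|\le C\sum_{j=1}^J\Big[(n\beta u_j^{1-\rho})^{1/2}+u_j^{-\rho}\Big]+Cn\beta u_J .$$
For large $n$ we can take $u_J\asymp(n\beta)^{-1/(1+\rho)}$. Since $\rho>1$, the right side is then at most $C\beta^{\rho/(1+\rho)}n\varepsilon_n$.

The same bound holds for the corresponding regions below the strip. The contribution of each such region to $\Gamma(b)$ has nonpositive mean. Hence
$$\mathbf E\sup_{b\in\Sigma_\beta}\Gamma(b)_+\le C\beta^{\rho/(1+\rho)}n\varepsilon_n .$$
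Fix $\beta$ so small that, by Markov's inequality, this supremum is below $c_3n\varepsilon_n$ with probability at least $3/4$. By (36), with probability at least $1/2$ no maximizer of $\Gamma$ lies in $\Sigma_\beta$. Then $d_\triangle(\hat G,G^*)>\beta\delta$.

A set of volume at least $\beta\delta$ has a part of volume at least $\beta\delta/2$ on which $|x_d-\frac12|\ge\beta\delta/4$. Therefore
$$d_{f,g}(\hat G,G^*)\ge\frac{\beta\delta}2\Big(\frac{\beta\delta}4\Big)^{1/\alpha}\ge c\,\varepsilon_n.\qquad\square$$
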